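\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}_\lambda}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{On Distilled Sets Smaller than the Effective Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maalouf et al.\ (2023) showed that a kernel ridge regression (KRR) problem with a shift-invariant kernel and $d_\lambda$ effective degrees of freedom can be distilled into $O(d_\lambda\log d_\lambda)$ points with squared error $8\lambda$. Subsets of the data already achieve size $O(d_\lambda)$, which leaves open whether synthesizing points helps. We prove that it can save a factor of the input dimension $d$. For the Gaussian, Laplace and Mat\'ern kernels at any bandwidth, and data that are well spread on a sphere, $O(1+d_\lambda/d)$ synthetic points give the same error for every label vector. For uniformly random data the bound is $16d_\lambda/d+4$. For the Gaussian kernel and arbitrary bounded data, we bound the size through the largest eigenvalue of the second-moment matrix of the inputs. On explicit datasets the optimal size is $\Theta(d_\lambda/d)$, while subsets need $\Theta(d_\lambda)$ points even if they are relabelled. We also determine the worst case over all shift-invariant kernels to within one point, at every error level. At error $8\lambda$ it is about $1.001\,d_\lambda$. In all our upper bounds, the predictor is the KRR solution of the distilled set.
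\end{abstract}

\section{Introduction}
Dataset distillation~\cite{wang,kip} replaces a training set by a few synthetic examples that lead to nearly the same predictor. Maalouf, Tukan, Loo, Hasani, Lechner and Rus~\cite{maalouf} gave a general guarantee for KRR with a shift-invariant kernel and regularization parameter $\lambda$. If the full solution has norm at most one, their main theorem provides a predictor built on $O(d_\lambda\log d_\lambda)$ points. Its mean squared distance from the full solution is at most $8\lambda$, and its training loss is at most $2\LL+12\lambda$, where $\LL$ is the training loss of the full solution.

This bound spends at least one point on each degree of freedom. A synthetic point, however, has $d$ free coordinates in addition to its label. We show that these coordinates can be used.

\textbf{Synthetic points save a factor of the dimension.} For the standard radial kernels and well-spread data on a sphere, $O(1+d_\lambda/d)$ points give error $8\lambda$, with a constant that does not depend on the kernel or its bandwidth. For a fixed Gaussian kernel and arbitrary unit-norm data whose data matrix has stable rank $r$, $O(1+1/(r\lambda))$ points suffice. See Theorem~\ref{thm:main}.

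\textbf{For general kernels, the optimal size is an explicit multiple of $d_\lambda$.} For every kernel, every dataset and every $\rho>0$, error $\rho\lambda/2$ is achieved by $\lceil\kappa d_\lambda\rceil+1$ points, where $\kappa=\frac12(1+\sqrt{1+\rho^{-2}})$. The same number of points can achieve training loss $(1+\rho^2)\LL$, with no additive term. See Theorem~\ref{thm:general}.

\textbf{There are matching lower bounds.} Section~\ref{sec:tight} separates distillation from subset selection by a factor $\Theta(d)$. It also gives shift-invariant kernels for which $\kappa d_\lambda$ points are necessary, wherever they are placed. This settles, in the worst case, the tradeoff between size and error that was left open in~\cite{maalouf}.

\section{Related work}
\paragraph{Coresets and Nystr\"om centers.}
Ridge leverage score sampling selects $O(d_\lambda\log d_\lambda)$ data points whose kernel translates approximate KRR~\cite{alaoui,musco}. The logarithm can be removed by spectral sparsification~\cite{bss,cnw} or by determinantal sampling~\cite{belhadji,derezinski}, so we regard size $O(d_\lambda)$ as known. The contribution of Theorem~\ref{thm:general} is the exact constant. Its proof uses volume sampling~\cite{drvw}, an expectation formula of the kind found in~\cite{belhadji,derezinski}, and a case of Darroch's rule for the mode of a sum of Bernoulli variables~\cite{darroch}. The matching example adapts the simplex construction of~\cite{drvw} so that it also defeats synthetic points.

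\paragraph{Dataset distillation.}
Kernel inducing points, and the idea of solving for the labels, come from~\cite{kip}. Izzo and Zou~\cite{izzo} and Chen, Huang and Weng~\cite{chen} study exact recovery of the trained model. The latter show that one point per class can suffice, for instance for surjective feature maps. The feature maps of our radial kernels are infinite dimensional and not surjective. Kinoshita et al.~\cite{kinoshita} analyze distillation for tasks with low-dimensional structure, whereas our labels are arbitrary. Mittal et al.~\cite{mittal} examine empirically whether distilled sets outperform coresets at all.

\paragraph{From memorization to distillation.}
A two-layer network can memorize $n$ generic points with about $n/d$ neurons~\cite{baum,bubeck}. Tangent features also gain one polynomial degree over random features as $d\to\infty$~\cite{ghorbani}. These are the closest precedents for our factor $d$. From Bubeck et al.~\cite{bubeck} we take the idea of simulating a derivative by two nearby units and controlling it through the second-moment matrix of the data. Unlike their bounds, ours need no separation between data points and do not grow with $n$. We also use random Fourier features~\cite{rahimi}, positive random features~\cite{choromanski}, and the classical device of obtaining polynomials from coalescing units~\cite{mhaskar}. Lemma~\ref{lem:atoms} adapts two arguments about secant varieties: the stationarity argument of Blomenhofer and Casarotti~\cite{bc}, and the doubling argument of Blekherman and Teitler~\cite{bt}. Lower bounds by counting sign patterns are standard in nonlinear approximation~\cite{warren,maiorov}.

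\paragraph{Goal.}
We seek distilled sets that are provably smaller than any subset of the same accuracy, and the exact worst-case size when the kernel is unrestricted.

\section{Background}
\paragraph{Notations.}
The data are $x_1,\dots,x_n\in\R^d$, with labels $y\in\R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a function $h$, let $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$, and use the same normalization for vectors in $\R^n$. Put
\[
\varsigma=\Big\|\frac1n\sum_ix_ix_i^T\Big\|.
\]
For unit-norm data, $1/\varsigma$ is the stable rank of the data matrix. The unit sphere of $\R^d$ is $\Sp$, its uniform probability measure is $U$, and $\|\cdot\|_U$ is the norm of $L^2(U)$.

\subsection{Kernel ridge regression}
Let $k$ be a positive semidefinite kernel on $\R^d$, with reproducing kernel Hilbert space $\HH$ and kernel matrix $\K=(k(x_i,x_j))_{i,j}$. For $\lambda>0$, the minimizer of $\|y-h\|_n^2+\lambda\|h\|_\HH^2$ is
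\[
f=\sum_i\alpha_ik(x_i,\cdot),\qquad \alpha=(\K+n\lambda\I)^{-1}y .
\]
Let $\LL=\|y-f\|_n^2$, and for $\eta>0$ let $d_\eta=\Tr\big(\K(\K+n\eta\I)^{-1}\big)$.

A \emph{distilled set of size $m$} consists of points $s_1,\dots,s_m\in\R^d$ and labels $y_S\in\R^m$. We write $g$ for its KRR solution, with the same $k$ and $\lambda$. Every combination $\sum_ja_jk(s_j,\cdot)$ of $m$ \emph{translates} is such a solution: take $y_S=(\K_S+m\lambda\I)a$, where $\K_S$ is the kernel matrix of the $s_j$. Distillation is therefore equivalent to approximation by few translates.

\subsection{Radial kernels and spread data}
\begin{definition}
We call $k$ \emph{radial} if $k(x,x')=\int e^{-\beta|x-x'|^2/2}\,d\pi(\beta)$ for a probability measure $\pi$ on $(0,\infty)$. Data on $\Sp$ are \emph{$c$-spread at level $\eta$}, where $c>0$, if
\begin{equation}\label{eq:spread}
\|h\|_n^2\le c\,\|h\|_U^2+\eta\,\|h\|_\HH^2\qquad\text{for all }h\in\HH .
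\end{equation}
\end{definition}

\paragraph{The logic behind these conditions.}
The Gaussian, Laplace, Mat\'ern and rational quadratic kernels are radial in this sense. Condition~\eqref{eq:spread} says that, at the resolution set by $\eta$, the data have density at most $c$. It imposes no lower bound on the density and does not involve the labels.

We recall standard facts on spherical harmonics for $d\ge2$; see~\cite{atkinson,minh}. Let $\mathcal Y_\ell$ be the space of harmonics of degree $\ell$, with dimension $N_\ell$ and reproducing kernel $Z_\ell$ in $L^2(U)$. Then $Z_\ell(x,x)=N_\ell$, and $\PP_p=\bigoplus_{\ell\le p}\mathcal Y_\ell$ is the space of polynomials of degree at most $p$ on $\Sp$. For $w,x\in\Sp$ and $t>0$,
\[
e^{t\ip wx}=\sum_\ell b_\ell(t)Z_\ell(w,x),\qquad
b_\ell(t)=\Gamma(\tfrac d2)\,(2/t)^{d/2-1}I_{\ell+d/2-1}(t)\ge\frac{t^\ell}{d(d+2)\cdots(d+2\ell-2)} .
\]
Here $I_\nu$ is the modified Bessel function, and $b_\ell(t)$ decreases in $\ell$. Hence, for a radial kernel and $0<\delta\le1$,
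\begin{equation}\label{eq:gamma}
k(\delta w,x)=\sum_\ell\gamma_\ell(\delta)Z_\ell(w,x),\qquad
\gamma_\ell(\delta)\ge\frac{\delta^\ell\int e^{-\beta}\beta^\ell\,d\pi(\beta)}{d(d+2)\cdots(d+2\ell-2)} .
\end{equation}
The numbers $\gamma_\ell=\gamma_\ell(1)$ decrease to zero, and $\sum_\ell N_\ell\gamma_\ell=1$. We identify a function $h=\sum_\ell h_\ell$ on $\Sp$, where $h_\ell\in\mathcal Y_\ell$, with its extension of least norm in $\HH$. Then $\|h\|_\HH^2=\sum_\ell\|h_\ell\|_U^2/\gamma_\ell$.

We use three further published results.

\begin{fact}[{Matrix Chernoff bound, \cite[Theorem 7.2.1]{tropp}}]\label{fact:chernoff}
Let $Y$ be a sum of independent positive semidefinite random matrices, each of norm at most $b$. Suppose that $\E Y\preceq D$ and $\|D\|\ge b$. Then $\Pr\big(\|Y\|\ge2\|D\|\big)\le2\frac{\Tr D}{\|D\|}(e/4)^{\|D\|/b}$.
\end{fact}

\begin{fact}[Hypercontractivity, \cite{nelson}]\label{fact:hyper}
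Let $\xi$ be a square-integrable function of a standard Gaussian vector, and let $\xi_\ell$ be its Hermite component of degree $\ell$. Then $\|\sum_\ell3^{-\ell/2}\xi_\ell\|_{L^4}\le\|\xi\|_{L^2}$.
\end{fact}

\begin{fact}[Sign patterns, \cite{warren,goldberg}]\label{fact:warren}
If $N\ge v$, then $N$ real polynomials of degree at most $q$ in $v$ variables realize at most $(8eqN/v)^v$ sign vectors in $\{-1,0,1\}^N$.
\end{fact}

\section{Main result: on the existence of smaller distilled sets}
The first theorem exploits the freedom to place points anywhere. It has a free accuracy parameter $\eta$, and $\eta=\lambda$ gives the error of~\cite{maalouf}. The second theorem covers every kernel.

\begin{theorem}[Synthetic points save a factor of the dimension]\label{thm:main}
Let $d\ge2$, $\lambda>0$ and $0<\eta\le1$. In each of the following cases, for every $y\in\R^n$ there is a distilled set of the stated size $m$ whose KRR solution $g$ satisfies
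\begin{equation}\label{eq:goal}
\|f-g\|_n^2\le8\eta\,\|f\|_\HH^2 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $k$ is radial and the data lie on $\Sp$ and are $c$-spread at level $\eta$, then
\[
m\le 8c\,\frac{d_\eta}{d}+4 .
\]
\item Let $k$ be radial, and let the data be drawn independently from a distribution on $\Sp$ with density at most $c_0$ with respect to $U$. With probability at least $1-6\eta^{-1}e^{-n\eta/6}$ they are $2c_0$-spread at level $\eta$, and then $m\le16c_0\,d_\eta/d+4$.
\item Let $k(x,x')=e^{-\beta|x-x'|^2/2}$, and let the data be arbitrary points of the unit ball, not all zero. Put $M=\lceil\beta e^{11\beta}\varsigma/\eta\rceil$ and $L=\lceil11\beta+\log_2(2/\eta)\rceil$. Then $m\le2LM+1$. If the data lie on $\Sp$, then moreover
\[
m\le2\min\big\{M,\ L\lceil\varsigma/\eta\rceil\big\}+1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The case $f=0$ is trivial, so by scaling assume $\|f\|_\HH=1$.

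\paragraph{Proof of (i).}
We approximate $f$ by a polynomial from a space of dimension $O(c\,d_\eta)$, and then produce that polynomial from a cluster of points near the origin. The factor $d$ comes from the following lemma.

\begin{lemma}\label{lem:atoms}
Let $p\ge1$ and $N=\dim\PP_p$. There are an integer $m$ and a constant $C=C(d,p)$ such that every linear functional $\Lambda$ on $\PP_p$ can be written as
\[
\Lambda(h)=\sum_{j=1}^ma_jh(w_j),\qquad w_j\in\Sp,\qquad\sum_j|a_j|\le C\|\Lambda\| .
\]
One can take $m=4$ if $p=1$, and $m\le2N/d+2d\le6N/d$ if $p\ge2$.
\end{lemma}

\begin{proof}
For $w\in\Sp$, let $T_w$ be the space of functionals $h\mapsto ah(w)+\partial_vh(w)$ on $\PP_p$, where $a\in\R$ and $v\perp w$. Testing on affine functions shows that $\dim T_w=d$. Put $V(w_1,\dots,w_j)=T_{w_1}+\dots+T_{w_j}$. We first find a small $j$ for which this sum can be the whole dual space $\PP_p^*$.

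If $p=1$, two distinct points suffice. Indeed, an affine function annihilated by $T_w$ is a multiple of $1-\ip w\cdot$, which has no other zero on $\Sp$.

Let $p\ge2$, and draw $w_0,w_1,\dots$ independently from $U$. The space $V(w_1,\dots,w_j)$ is spanned by vectors that depend polynomially on the points. A polynomial on $\Sp^j$ vanishes either identically or on a null set. Applying this to minors shows that $\dim V(w_1,\dots,w_j)$ almost surely equals a constant $r_j$. Thus, almost surely,
\[
o_j:=\dim\big(T_{w_0}\cap V(w_1,\dots,w_j)\big)=d+r_j-r_{j+1},
\qquad 0=o_0\le o_1\le\dots\le d .
\]

We claim that $o_j=o_{j+1}>0$ implies $r_j=N$. By inclusion and equality of dimensions, almost surely
\[
T_{w_0}\cap V(w_1,\dots,w_j)=T_{w_0}\cap V(w_1,\dots,w_{j+1})=T_{w_0}\cap V(w_2,\dots,w_{j+1}).
\]
After $j$ such shifts, this space equals $T_{w_0}\cap V(w_{j+1},\dots,w_{2j})$. By Fubini's theorem we can fix $w_0,\dots,w_j$ and a nonzero functional $h\mapsto ah(w_0)+\partial_vh(w_0)$ that belongs to $V(w')$ for almost every $w'\in\Sp^j$.

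Since $U$ is invariant under orthogonal maps, each image of this functional under such a map also belongs to $V(w')$ for almost every $w'$. Finitely many images span all the others, so for almost every $w'$ the space $V(w')$ contains them all. Fix such a $w'$, and let $h\in\PP_p$ be annihilated by $V(w')$. Then
\[
ah(w)+\partial_uh(w)=0\qquad\text{for all }w\in\Sp\text{ and all }u\perp w\text{ with }|u|=|v| .
\]
Using both $u$ and $-u$, we see that the two terms vanish separately. If $a\ne0$, then $h=0$. If $v\ne0$, then $h$ is constant, and $h(w_1')=0$ again gives $h=0$. This proves the claim.

Let $j_0=\lfloor N/d\rfloor$. Then $o_{j_0}\ge1$, since otherwise $r_{j_0+1}=(j_0+1)d>N$. The $d+1$ numbers $o_{j_0}\le\dots\le o_{j_0+d}$ lie in $\{1,\dots,d\}$, so two consecutive ones agree. Hence $r_j=N$ for some $j\le N/d+d$. As $N\ge\dim\PP_2=d(d+3)/2$, we also have $N/d+d\le3N/d$.

In both cases, fix $w^0\in\Sp^j$ with $V(w^0)=\PP_p^*$. Let $\Phi(a,w)$ be the functional $h\mapsto\sum_{i\le j}a_ih(w_i)$. The differential of $\Phi$ at $(\mathbf 1,w^0)$ has image $V(w^0)$, so it is onto. Therefore the image under $\Phi$ of the set $\{\max_i|a_i|<2\}$ contains a closed ball of some radius $\epsilon>0$ around $\Phi(\mathbf 1,w^0)$. Every $\Lambda$ then equals $\epsilon^{-1}\|\Lambda\|\big(\Phi(a,w)-\Phi(\mathbf 1,w^0)\big)$ for some $(a,w)$ in that set. This gives $m=2j$ and $C=3j/\epsilon$.
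\end{proof}

\begin{lemma}\label{lem:poly}
Let $k$ be radial and $p\ge0$. Every $h\in\PP_p$ is a uniform limit on $\Sp$ of combinations of at most $6\dim\PP_p/d+4$ translates.
\end{lemma}

\begin{proof}
Since $\PP_0\subset\PP_1$ and the case $p=1$ will use four translates, assume $p\ge1$. Write $h=\sum_{\ell\le p}h_\ell$ and let $0<\delta\le\frac12$. Implied constants below do not depend on $\delta$.

Apply Lemma~\ref{lem:atoms} to the $L^2(U)$ inner product with $\sum_{\ell\le p}h_\ell/\gamma_\ell(\delta)$. By~\eqref{eq:gamma}, this functional has norm $O(\delta^{-p})$. We obtain $a_j$ and $w_j$ with
\[
\sum_j|a_j|=O(\delta^{-p}),\qquad\sum_ja_jZ_\ell(w_j,\cdot)=h_\ell/\gamma_\ell(\delta)\quad(\ell\le p).
\]
Put $g=\sum_ja_jk(\delta w_j,\cdot)$, and let $\Pi$ be the orthogonal projection of $L^2(U)$ onto $\PP_p$. By~\eqref{eq:gamma}, $\Pi g=h$.

Now $k(\delta w,x)=\varphi\big(\frac{1+\delta^2}2-\delta\ip wx\big)$, where $\varphi(u)=\int e^{-\beta u}d\pi(\beta)$ is smooth on $(0,\infty)$. By Taylor's theorem, $k(\delta w,\cdot)$ differs from an element of $\PP_p$ by $O(\delta^{p+1})$, uniformly in $w,x\in\Sp$. Since $\Pi$ is bounded in the supremum norm,
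\[
\sup_\Sp|g-h|=\sup_\Sp|g-\Pi g|=O(\delta^{-p})\cdot O(\delta^{p+1})=O(\delta).\qedhere
\]
\end{proof}

We now choose the degree. Let $\theta=6\eta/c$, and let $p$ be the largest index with $\gamma_p>\theta$. If there is no such index, then $\|f\|_U^2\le\theta$, so~\eqref{eq:spread} gives $\|f\|_n^2\le7\eta$ and $g=0$ works. Otherwise $\|f-\Pi f\|_\HH\le1$ and $\|f-\Pi f\|_U^2\le\theta$, so
\[
\|f-\Pi f\|_n^2\le c\theta+\eta=7\eta .
\]
Lemma~\ref{lem:poly}, applied to $\Pi f$, gives~\eqref{eq:goal} with $m\le6N/d+4$, where $N=\dim\PP_p$.

It remains to bound $N$. Let $\Psi\in\R^{n\times N}$ contain the values at the data of an $L^2(U)$-orthonormal basis of $\PP_p$. Let $t_1,\dots,t_N$ be the eigenvalues of $\Psi^T\Psi/n$. Since $Z_\ell(x,x)=N_\ell$, we have $\sum_jt_j=N$. Every $h\in\PP_p$ has $\|h\|_\HH^2\le\|h\|_U^2/\theta$, so~\eqref{eq:spread} gives $t_j\le c+\eta/\theta=7c/6$. Finally, $\K\succeq\theta\Psi\Psi^T$, and so
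\[
d_\eta\ge\sum_j\frac{\theta t_j}{\theta t_j+\eta}=\sum_j\frac{t_j}{t_j+c/6}\ge\frac{3N}{4c}.
\]
Thus $6N/d\le8c\,d_\eta/d$.

\paragraph{Proof of (ii).}
We may assume $n\eta\ge2$, as the probability bound is otherwise vacuous. Fix $p$ and give $\PP_p$ the inner product of $\HH$. Let $\phi(x)\in\PP_p$ represent evaluation at $x$, so that $\|\phi(x)\|_\HH^2\le k(x,x)=1$. Put
\[
B=2c_0\int\phi\otimes\phi\,dU+\eta\I,\qquad
Y=\frac1n\sum_iB^{-1/2}\big(\phi(x_i)\otimes\phi(x_i)\big)B^{-1/2}.
\]
Inequality~\eqref{eq:spread} with $c=2c_0$ holds on $\PP_p$ exactly when $\|Y\|\le1$. Each summand has norm at most $1/(n\eta)$. Also $\E Y\preceq\I/2$ and $\Tr\E Y\le1/\eta$.

Obtain $D$ from $\E Y$ by raising one largest eigenvalue to $1/2$. Then $\Tr D/\|D\|\le3/\eta$, and Fact~\ref{fact:chernoff} bounds the failure probability by $6\eta^{-1}(e/4)^{n\eta/2}\le6\eta^{-1}e^{-n\eta/6}$. The failure events increase with $p$, so their union obeys the same bound. Outside this union, \eqref{eq:spread} holds for all polynomials, and by density for all $h$.

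\paragraph{Proof of (iii).}
Multiply all points by $\sqrt\beta$. The kernel becomes $e^{-|x-x'|^2/2}$, we have $|x_i|^2\le\beta$, and the second-moment matrix has norm $\beta\varsigma$. Since $L\ge4e\beta$,
\begin{equation}\label{eq:L}
(2\beta)^L/L!\le(2e\beta/L)^L\le2^{-L}\le\eta/2 .
\end{equation}

Say that a function \emph{costs} $m$ if its values at the data are a limit of the values of combinations of $m$ translates. It suffices to find a function of the stated cost whose squared error is strictly below $8\eta$. The translate $k(s,x)$ is a positive multiple of $e^{-|x|^2/2}e^{\ip sx}$. It follows that, for any vectors $s,v,\omega,v_\ell$,
\begin{equation}\label{eq:cost}
e^{-|x|^2/2}\ip vxe^{\ip sx}\ \text{ costs }2,\qquad
e^{-|x|^2/2}\sum_{\ell<L}\ip{v_\ell}x\ip\omega x^\ell\ \text{ costs }2L .
\end{equation}
For the first claim, replace $\ip vx$ by $(e^{\delta\ip vx}-1)/\delta$ and let $\delta\to0$. For the second, replace $\ip\omega x$ in the same way and expand. This gives $L$ functions of the first kind, with $s=j\delta\omega$ for $0\le j<L$.

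Put $a_i=\alpha_ie^{-|x_i|^2/2}$, $\mathsf T_\ell=\sum_ia_ix_i^{\otimes\ell}$ and $F_\ell(x)=\ip{\mathsf T_\ell}{x^{\otimes\ell}}/\ell!$. Then
\[
f(x)=e^{-|x|^2/2}\sum_{\ell\ge0}F_\ell(x),\qquad\sum_{\ell\ge0}|\mathsf T_\ell|^2/\ell!=\|f\|_\HH^2=1 .
\]
The term $\ell=0$ is a multiple of $k(0,\cdot)$ and costs $1$.

Let $\omega\sim N(0,\I)$, and define $W_\ell(u)$ by $e^{t\ip\omega u-t^2|u|^2/2}=\sum_\ell t^\ell W_\ell(u)/\ell!$. Then $W_\ell(u)$ is the Hermite component of degree $\ell$ of $\ip\omega u^\ell$, and $\E W_\ell(u)W_\ell(u')=\ell!\ip u{u'}^\ell$. Define
\[
v_\ell=\frac1{(\ell+1)!}\sum_ia_iW_\ell(x_i)\,x_i,\qquad Q(x)=\sum_{\ell\ge0}\E\ip{v_\ell}x^2 .
\]
We have $\E|v_\ell|^2=\ell!\,|\mathsf T_{\ell+1}|^2/((\ell+1)!)^2$, and these numbers sum to at most $1$. Consequently,
\begin{equation}\label{eq:wick}
\frac1n\sum_iQ(x_i)\le\beta\varsigma,\qquad
\E\big[\ip{v_\ell}x\ip\omega x^\ell\big]=\E\big[\ip{v_\ell}xW_\ell(x)\big]=\ell!\,F_{\ell+1}(x).
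\end{equation}

\emph{The bound $2LM+1$.} The random function
\[
Y(x)=e^{-|x|^2/2}\sum_{\ell<L}\ip{v_\ell}x\ip\omega x^\ell/\ell!
\]
costs $2L$ and has mean $e^{-|x|^2/2}\sum_{\ell=1}^LF_\ell(x)$. Fact~\ref{fact:hyper} gives $\|\ip{v_\ell}x\|_{L^4}\le3^{\ell/2}\|\ip{v_\ell}x\|_{L^2}$. The estimate $(4\ell-1)!!\le16^\ell(\ell!)^2$ gives $\|\ip\omega x^\ell\|_{L^4}\le(2|x|)^\ell\sqrt{\ell!}$. By the triangle, H\"older and Cauchy--Schwarz inequalities,
\[
\E Y(x)^2\le e^{-|x|^2}Q(x)\sum_\ell\frac{(12|x|^2)^\ell}{\ell!}\le e^{11\beta}Q(x)\qquad(|x|^2\le\beta).
\]
By~\eqref{eq:wick}, some average of $M$ independent copies of $Y$ lies within $\sqrt\eta$ of the mean in $\|\cdot\|_n$. By Cauchy--Schwarz and~\eqref{eq:L}, the omitted terms satisfy
\[
e^{-|x|^2}\Big(\sum_{\ell>L}F_\ell(x)\Big)^2\le e^{-|x|^2}\sum_{\ell>L}\frac{|x|^{2\ell}}{\ell!}\le\frac{\beta^L}{L!}\le\eta .
\]
The squared error is therefore at most $4\eta$, at cost $2LM+1$.

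\emph{The bound $2M+1$.} From now on $|x|^2=\beta$ at every data point. Let $v=\sum_\ell3^{-\ell/2}v_\ell$ and
\[
Y(x)=e^{-|x|^2/2}\ip vx\,e^{\sqrt3\ip\omega x-3\beta/2}.
\]
This costs $2$. At the data, the last factor equals $\sum_\ell3^{\ell/2}W_\ell(x)/\ell!$, so~\eqref{eq:wick} gives $\E Y(x)=e^{-|x|^2/2}\sum_{\ell\ge1}F_\ell(x)$. The same factor has fourth moment $e^{18\beta}$, and Fact~\ref{fact:hyper} gives $\|\ip vx\|_{L^4}^2\le Q(x)$. Hence $\E Y(x)^2\le e^{8\beta}Q(x)$, and some average of $M$ copies has squared error at most $\eta$.

\emph{The bound $2L\lceil\varsigma/\eta\rceil+1$.} For $|x|^2=|x'|^2=\beta$, direct integration gives
\[
k(x,x')=e^{-\beta}+\ip x{x'}\int_0^1e^{(b-1)\beta}e^{-b|x-x'|^2/2}\,db .
\]
Let $z=\int_0^1e^{(b-1)\beta}db\le1/\beta$. Draw $b\in[0,1]$ with density $e^{(b-1)\beta}/z$, then $\omega\sim N(0,b\I)$, and a uniform phase $\vartheta$. The Fourier feature $\chi(x)=\sqrt2\cos(\ip\omega x+\vartheta)$ satisfies $k(x,x')=e^{-\beta}+z\ip x{x'}\,\E\chi(x)\chi(x')$.

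Put $v=z\sum_i\alpha_i\chi(x_i)x_i$ and $Y(x)=\ip vx\chi(x)$. At the data, $f-\E Y$ is a constant, which costs $1$. Moreover,
\[
\E|v|^2=z\Big(1-e^{-\beta}\big(\textstyle\sum_i\alpha_i\big)^2\Big)\le1/\beta,\qquad
\E\|Y\|_n^2\le2\beta\varsigma\,\E|v|^2\le2\varsigma .
\]
Obtain $\widetilde Y$ from $Y$ by replacing $\chi$ with its Taylor polynomial of degree $L-1$ in $\ip\omega x$. By~\eqref{eq:cost}, $\widetilde Y$ costs $2L$. The Taylor remainder is at most $\sqrt2|\ip\omega x|^L/L!$, and $\E\ip\omega x^{2L}\le(2\beta)^LL!$. So Cauchy--Schwarz and~\eqref{eq:L} give
\[
\E\|Y-\widetilde Y\|_n\le\big(\beta\,\E|v|^2\big)^{1/2}\big(2(2\beta)^L/L!\big)^{1/2}\le\sqrt\eta .
\]
The average of $\lceil\varsigma/\eta\rceil$ copies of $\widetilde Y$ thus has expected distance at most $(\sqrt2+1)\sqrt\eta$ from $\E Y$. Since $(\sqrt2+1)^2<8$, the proof is complete.
\end{proof}

We next drop all conditions on the kernel and the data. For $\rho>0$, let
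\[
\kappa=\kappa(\rho)=\tfrac12\big(1+\sqrt{1+\rho^{-2}}\big).
\]
Since $4\kappa(\kappa-1)\rho^2=1$, the quadratic $(\kappa-1)\sigma^2-\sigma+\kappa\rho^2$ is a perfect square. Rearranging,
\begin{equation}\label{eq:kappa}
\frac{\sigma^2}{\sigma^2+\rho^2}\le\kappa\,\frac\sigma{1+\sigma}\quad(\sigma\ge0),
\qquad\text{with equality at }\sigma=\rho^2+\rho\sqrt{1+\rho^2}.
\end{equation}

\begin{theorem}[The exact constant for general kernels]\label{thm:general}
Let $k$ be any positive semidefinite kernel, let the data and labels be arbitrary, and let $\lambda,\rho>0$. Each of the following guarantees is achieved by a distilled set consisting of at most $\lceil\kappa d_\lambda\rceil+1$ relabelled data points. The two sets may differ.
\begin{enumerate}[label=(\roman*)]
\item $\|f-g\|_n^2\le\frac\rho2\,\lambda\|f\|_\HH^2$.
\item $\|y-g\|_n^2\le(1+\rho^2)\,\LL$.
\end{enumerate}
\end{theorem}

\begin{proof}
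Let $\A=\K/(n\lambda)$ have eigenvalues $\sigma_j$ and orthonormal eigenvectors $u_j$. Put $m=\lceil\kappa d_\lambda\rceil+1$. By~\eqref{eq:kappa},
\begin{equation}\label{eq:budget}
\sum_j\frac{\sigma_j^2}{\sigma_j^2+\rho^2}\le m-1 .
\end{equation}

\begin{lemma}\label{lem:volume}
For every $b\in\R^n$ there is a set $J$ of at most $m$ columns of $\A$ with
\[
\dist(b,\operatorname{span}\A_J)^2\le\sum_j\frac{\rho^2}{\rho^2+\sigma_j^2}\ip b{u_j}^2 .
\]
\end{lemma}

\begin{proof}
If $m\ge\operatorname{rank}\A$, take a basis of the column space. Otherwise $m\ge2$, and we draw $J$ of size $m$ with probability proportional to $\det(\A_J^T\A_J)$. Write $e_r$ for the $r$th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix. Let $\mu=(\sigma_j^2)_j$, and let $\mu_{-j}$ omit entry $j$.

The Gram determinant of $[\A_J,b]$ is $\det(\A_J^T\A_J)\dist(b,\operatorname{span}\A_J)^2$. Summing over $J$ by Cauchy--Binet, and then expanding principal minors in the eigenbasis, gives
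\[
\E\dist(b,\operatorname{span}\A_J)^2=\frac{e_{m+1}(\A^2+bb^T)-e_{m+1}(\A^2)}{e_m(\mu)}=\sum_j\frac{e_m(\mu_{-j})}{e_m(\mu)}\ip b{u_j}^2 .
\]
Fix $j$, put $\nu=\mu_{-j}$, and assume $e_m(\nu)>0$, since otherwise the $j$th coefficient is zero. That coefficient equals $t/(t+\sigma_j^2)$ with $t=e_m(\nu)/e_{m-1}(\nu)$. It suffices to show $t\le\rho^2$.

Let $t_l=e_{m-1}(\nu_{-l})/e_{m-2}(\nu_{-l})$. Newton's inequality gives $e_m(\nu_{-l})\le t_le_{m-1}(\nu_{-l})$. Together with $e_r(\nu)=e_r(\nu_{-l})+\nu_le_{r-1}(\nu_{-l})$, this yields $t\le t_l$. Hence
\[
m-1=\sum_l\frac{\nu_le_{m-2}(\nu_{-l})}{e_{m-1}(\nu)}=\sum_l\frac{\nu_l}{\nu_l+t_l}\le\sum_l\frac{\nu_l}{\nu_l+t}.
\]
The last sum is strictly decreasing in $t$, so~\eqref{eq:budget} forces $t\le\rho^2$.
\end{proof}

Write $y=\sqrt n\sum_j(1+\sigma_j)\zeta_ju_j$. The values of $f$ at the data form the vector $\sqrt n\sum_j\sigma_j\zeta_ju_j$. Also $\LL=\sum_j\zeta_j^2$ and $\lambda\|f\|_\HH^2=\sum_j\sigma_j\zeta_j^2$. For (i), apply the lemma to the values of $f$ and use $\rho^2\sigma^2/(\rho^2+\sigma^2)\le\rho\sigma/2$. For (ii), apply it to $y$ and use $\rho^2(1+\sigma)^2\le(1+\rho^2)(\rho^2+\sigma^2)$.
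\end{proof}

The following remark compares the two theorems with the bounds of~\cite{maalouf}.

\begin{remark}
Let $\|f\|_\HH\le1$, as in~\cite{maalouf}. With $\rho=12$, Theorem~\ref{thm:general}(i) uses at most $1.002\,d_\lambda+2$ points and gives $\|f-g\|_n^2\le6\lambda$. By the triangle inequality, the same $g$ satisfies
\[
\|y-g\|_n^2\le(1+\tau)\LL+6(1+1/\tau)\lambda\qquad\text{for every }\tau>0 .
\]
For $\tau=1$ this is $2\LL+12\lambda$. For $\tau<1$ it is below their bound $(1+\tau)\LL+(4+4\tau+8/\tau^2)\lambda$. Theorem~\ref{thm:main} with $\eta=3\lambda/4$ gives the same inequalities, and then $d_\eta\le\frac43d_\lambda$. With $\rho=1$, Theorem~\ref{thm:general}(ii) gives loss $2\LL$ from at most $1.21\,d_\lambda+2$ points. The theorem of~\cite{maalouf} also contains an identity between two solutions in a random feature space. We do not need such an identity, because $g$ is trained with the kernel itself.
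\end{remark}

\section{Tightness study}\label{sec:tight}
We test the bounds on three families of examples. The first two use a counting lemma.

\begin{lemma}\label{lem:count}
For every $q\ge1$ there is $c_q>0$ with the following property. Let $1\le v\le c_qN$, and let $V\subset\R^N$ be covered by at most $\binom Nv$ images of polynomial maps $\R^v\to\R^N$ of degree at most $q$. Then some $z\in\{\pm1\}^N$ satisfies $|z-u|^2>N/10$ for all $u\in V$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:warren}, $V$ realizes at most $(8e^2qN^2/v^2)^v$ sign vectors. This is at most $2^{N/2}$ if $c_q$ is small enough. If $|z-u|^2\le N/10$, then $z$ differs from the sign vector of $u$ in at most $N/10$ places. By the entropy bound for Hamming balls, each sign vector accounts for at most $2^{0.47N}$ such $z$. Since $2^{0.97N}<2^N$, some $z$ remains.
\end{proof}

\subsection{One-hot data: distillation versus subsets}
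\begin{theorem}\label{thm:sep}
Fix $\beta>0$ and an integer $q\ge2$, and let $k(x,x')=e^{-\beta|x-x'|^2/2}$. For every large multiple $d$ of $q$, there are data on $\Sp$ and $\lambda>0$ with $d_\lambda=\Theta(d^q)$ for which the following holds. In the worst case over labels with $\|f\|_\HH\le1$, the least size of a distilled set with $\|f-g\|_n^2\le8\lambda$ is
\[
\Theta(d_\lambda/d)=\Theta(\varsigma/\lambda).
\]
If the points must be taken from the data, with their labels still free, the least size is $\Theta(d_\lambda)$. The constants depend only on $\beta$ and $q$.
\end{theorem}

\begin{proof}
Let $d=qh$. The data are the $n=h^q$ vectors $x_{\mathbf i}=q^{-1/2}(\mathbf e_{i_1},\dots,\mathbf e_{i_q})$, where $\mathbf e_1,\dots,\mathbf e_h$ is the standard basis of $\R^h$. By Cauchy--Schwarz, $\varsigma\le1/h$, and the all-ones direction gives equality.

With $b=e^{-\beta/q}$, the matrix $\K$ is the $q$th Kronecker power of $b\mathbf 1\mathbf 1^T+(1-b)\I$. So $\K\succeq a\I$, where $a=(1-b)^q$. Take $\lambda=a/(80n)$, which gives $80n/81\le d_\lambda\le n$. The bound $2M+1$ of Theorem~\ref{thm:main}(iii) is then $O(n/d)$. The whole dataset is a subset of size $n$.

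For $z\in\{\pm1\}^n$, take $y=\sqrt{a/n}\,(\K+n\lambda\I)\K^{-1}z$. Then $f$ has values $\sqrt{a/n}\,z$, and $\|f\|_\HH^2=\frac anz^T\K^{-1}z\le1$. The condition $\|f-g\|_n^2\le8\lambda$ reads $|z-u|^2\le n/10$, where $u$ lists the values of $\sqrt{n/a}\,g$.

A multiple of any translate has values of the form $\prod_{l=1}^qt_{l,i_l}$, with $d$ real parameters $t_{l,i}$. So for $m$ synthetic points, $u$ lies in the image of one polynomial map of degree $q$ in $md$ variables. By Lemma~\ref{lem:count}, some $z$ requires $m=\Omega(n/d)$. For $m$ data points, $u$ lies in one of $\binom nm$ subspaces of dimension at most $m$. By the same lemma, some $z$ requires $m=\Omega(n)$.
\end{proof}

Repeating all examples equally often changes neither $f$, $d_\lambda$ nor the errors. The separation therefore also holds with $n$ arbitrarily larger than $d_\lambda$.

\subsection{The uniform distribution}
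The proof of Theorem~\ref{thm:main}(i) also applies with $U$ in place of the empirical measure. In that case $c=1$, and $d_\eta$ becomes $d_\eta^U=\sum_\ell N_\ell\gamma_\ell/(\gamma_\ell+\eta)$. In this population form, the order $d_\eta^U/d$ cannot be improved for any radial kernel.

\begin{theorem}\label{thm:pop}
Fix the measure $\pi$ of a radial kernel and an integer $p\ge2$. For large $d$ and $\eta=\gamma_p/80$, there is $h\in\HH$ of norm one such that every combination $g$ of $m$ translates with $\|h-g\|_U^2\le8\eta$ has $m=\Omega(d_\eta^U/d)$. The constant depends only on $\pi$ and $p$.
\end{theorem}

\begin{proof}
Let $Y_1,\dots,Y_{N_p}$ be an orthonormal basis of $\mathcal Y_p$. For $z\in\{\pm1\}^{N_p}$, the function $h=\sqrt{\gamma_p/N_p}\sum_jz_jY_j$ has norm one in $\HH$. On $\Sp$, every translate is a function of $\ip w\cdot$ for some $w\in\Sp$. Its component in $\mathcal Y_p$ is therefore a multiple of $Z_p(w,\cdot)$.

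So the coordinates of $g$ in $\mathcal Y_p$ have the form $\sum_{l\le m}a_lY_j(w_l)$. These are polynomials of degree $p+1$ in $m(d+1)$ variables. As $8\eta=\gamma_p/10$, Lemma~\ref{lem:count} gives a $z$ that requires $m=\Omega(N_p/d)$. Finally, $N_p=\Theta(d^p)$, while $d_\eta^U\le1/\eta=O(d^p)$ by~\eqref{eq:gamma}.
\end{proof}

\subsection{A worst-case shift-invariant kernel}
Theorem~\ref{thm:general} is optimal to within one point, even among synthetic sets and for the class of kernels in~\cite{maalouf}.

\begin{theorem}\label{thm:lower}
Let $\rho>0$ and $d\ge1$, and choose either guarantee of Theorem~\ref{thm:general}. There are instances with a continuous, nonnegative, shift-invariant kernel on $\R^d$, with $\|f\|_\HH=1$ and with $d_\lambda$ arbitrarily large, in which every distilled set meeting that guarantee has at least $\kappa d_\lambda$ points.
\end{theorem}

\begin{proof}
Let $\sigma=\rho^2+\rho\sqrt{1+\rho^2}$. Put $\tau=\rho$ for guarantee (i) and $\tau=\rho^2$ for guarantee (ii). In both cases $\tau<\sigma$. Let $n$ be even, let $\xi_i=(-1)^i$, and define
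\[
\A=\sigma\I+\frac{\sigma-\tau}n\big(\mathbf 1\mathbf 1^T-\xi\xi^T\big).
\]
This matrix is circulant: $\A_{ij}=a_{i-j}$ for a nonnegative, even, $n$-periodic sequence $(a_j)$. Its eigenvalues are $\tau$ on $\xi$, $2\sigma-\tau$ on $\mathbf 1$, and $\sigma$ on the orthogonal complement of these two vectors.

Let $\Delta(t)=\max\{1-2|t|,0\}$ and $\psi(t)=\sigma^{-1}\sum_{j\in\mathbb Z}a_j\Delta(t-j)$. Each Fourier coefficient of the $n$-periodic function $\psi$ is a positive multiple of an eigenvalue of $\A$ times a value of $\widehat\Delta\ge0$. So $k(x,x')=\psi(\ip{x-x'}{\mathbf e_1})$ is a kernel of the required kind.

Take $x_i=i\mathbf e_1$ for $1\le i\le n$ and $\lambda=1/(n\sigma)$, so that $\K/(n\lambda)=\A$. Take $y$ proportional to $\xi$, scaled so that $\|f\|_\HH=1$. By concavity of $t/(1+t)$,
\begin{equation}\label{eq:dof}
(n-2)\frac\sigma{1+\sigma}\le d_\lambda\le n\frac\sigma{1+\sigma}.
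\end{equation}

Write the first coordinate of any $s\in\R^d$ as $j+\delta$, with $j\in\mathbb Z$ and $|\delta|\le\frac12$. Then $k(x_i,s)=\sigma^{-1}\Delta(\delta)a_{i-j}$. Thus the values of any translate form a multiple of a column of $\A$. For a distilled set of size $m<n$, the values of $g$ lie in $\operatorname{span}\A_J$ for some $J$ of size $m$.

Let $z$ equal $\xi$ outside $J$ and zero on $J$. The vector $w=\A^{-1}z$ is orthogonal to $\operatorname{span}\A_J$. Splitting $z$ into its components along and orthogonal to $\xi$ gives
\[
\ip w\xi=\frac{n-m}\tau,\qquad|w|^2\le\frac{(n-m)^2}{n\tau^2}+\frac{(n-m)m}{n\sigma^2}.
\]
Consequently,
\begin{equation}\label{eq:dist}
\frac1n\dist(\xi,\operatorname{span}\A_J)^2\ge\frac{\ip w\xi^2}{n|w|^2}\ge\frac{(n-m)\sigma^2}{(n-m)\sigma^2+m\tau^2}.
\end{equation}

Both $y$ and the values of $f$ are multiples of $\xi$, with $\|f\|_n^2=\tau\lambda$ and $\|y\|_n^2=(1+\tau)^2\LL$. Guarantee (i) forces the right side of~\eqref{eq:dist} to be at most $1/2$. Guarantee (ii) forces it to be at most $1/(1+\rho^2)$. With our choices of $\tau$, both conditions read $(n-m)\sigma^2\le m\rho^2$. This inequality also holds trivially when $m\ge n$. By the equality case of~\eqref{eq:kappa} and by~\eqref{eq:dof},
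\[
m\ge n\frac{\sigma^2}{\sigma^2+\rho^2}=\kappa\,n\frac\sigma{1+\sigma}\ge\kappa\,d_\lambda .
\]
By~\eqref{eq:dof}, $d_\lambda\to\infty$ as $n\to\infty$.
\end{proof}

\section{Conclusion}
Over all shift-invariant kernels, the worst-case size of a distilled set is $\kappa d_\lambda$, to within one point. For the usual radial kernels and data spread over many directions, the size falls by a factor of order $d$. On explicit examples, no subset of the data can match this.

The results have limits. The constructions in Theorem~\ref{thm:main} use nearly coincident points with large labels, and we do not bound the precision they require or the norm $\|g\|_\HH$. For data that do not lie on a sphere, our bound is exponential in $\beta$. For part (i) of that theorem, the matching lower bound is proved only for the population error. It remains open how much of the factor $d$ survives when the distilled labels must be bounded.

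\end{document}
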